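# Mean Independence Is Enough for Efficient Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind source separation asks for the hidden signals $S_1,\dots,S_n$ behind samples of a linear mixture $X=AS$. Independent Component Analysis (ICA) assumes that these signals are independent, which fails in speech and finance, where signals share their volatility. A first moment substitute is *mean independence*: each $S_i$ has conditional mean zero given the others. We make two contributions.

(1) A polynomial time algorithm for mean independent sources that needs no symmetry, sparsity or genericity. It uses the moments up to any fixed order $k$. Its only nondegeneracy condition is a necessary one: these moments must not be invariant under the rotations of a plane. The algorithm lists every direction that is mean independent of its complement up to order $k$, and in particular every source. It recovers $A$ when the sources are the only directions that pass the corresponding two-sided test.

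(2) A matching hardness theorem. The algorithm only needs each source to be mean independent of every $k-1$ others. For $k\ge4$, replacing $k-1$ by any smaller positive number makes the task NP-hard under randomized reductions, even for robustly identifiable models. This covers pairwise mean independence, recently identified as the limit of generic identifiability.

## 1 Introduction

In an ICA model we observe $X=AS$, where $A$ is an unknown invertible matrix and $S$ has independent coordinates. If at most one coordinate is Gaussian, the sources are determined up to order and scale [Com94]. Under moment conditions they can be found in polynomial time (e.g., [GVX14]).

Anderson, Goyal, Nandi and Rademacher [AGNR15, AGNR17] observed that speech and financial data violate these moment conditions. They replaced the covariance matrix by a first moment object, the centroid body. The same data also violate independence, because different signals tend to be loud at the same time. The scaling in [AGNR17] tolerates this when the sources are symmetric under sign changes, but the later phases of that algorithm do not. Moreover, passing to $X-X'$ does not make dependent sources symmetric.

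The centroid body suggests a first moment replacement for independence as well. The coordinate projections map the centroid body of $(1,S)$ into itself exactly when
$$\mathbb E(S_i\mid S_j,\ j\ne i)=0\qquad\text{for all } i$$
(Proposition 4). This class contains all centered independent sources and all integrable sign-symmetric sources. It also contains integrable models $S_i=\sigma_i\varepsilon_i$, where the volatilities $\sigma_i$ are arbitrarily dependent and the innovations $\varepsilon_i$ are centered, possibly skewed, and independent of each other and of $\sigma$. Topographic ICA [HHI01] is an example.

Recent work has studied the identifiability of such models. Mesters and Zwiernik [MZ24] prove it when at most one source has zero skewness. They also prove it under a genericity condition on an even moment tensor, which at order four asks that $\mathbb E(\|S\|^2SS^T)$ have distinct eigenvalues. Spectral methods handle both cases [AGH+14, Car89]. Both conditions fail for unskewed sources whose joint law is invariant under cyclic shifts.

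Ribot, Seigal and Zwiernik [RSZ25] show that *pairwise* mean independence already gives generic identifiability, for instance when the fourth moments are distinct, and that it cannot be weakened. Their algorithm is gradient descent on the orthogonal group, without a guarantee of reaching the solution. Barak, Kelner and Steurer [BKS15] give provable algorithms for dependent sources whose non-square moments vanish and whose mixed moments are small compared with the pure ones. To our knowledge, neither a general efficient algorithm nor a hardness result was known for mean independent sources.

**Our contributions.** We determine how much mean independence is needed for efficient separation.

*A polynomial time algorithm.* Suppose that each source is mean independent of every $k-1$ others, and that no plane of rotations preserves the moments of order at most $k$. We find all mean independent directions in polynomial time (Theorem 5). We recover $A$ when the sources are the only two-sided ones (Theorem 6), for example when $k=4$ and the fourth moments are distinct (Corollary 7).

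*A structure theorem.* Mean independent directions need not come from symmetries, and they can mix all $n$ sources. We show that one involving $2k$ given sources must lie on a single line determined by those sources. Hence there are only $O(n^{2k})$ of them (Proposition 11). The proof uses polynomial identities of bounded degree, which is why it leads to an algorithm.

*A sharp threshold.* With $k-2$ in place of $k-1$, the task is NP-hard (Theorem 8). In particular, distinct fourth moments suffice for efficient recovery under mean independence, but not under pairwise mean independence, unless $\mathrm{NP}=\mathrm{RP}$.

These results have three limits. The exponents in the running time are large, and we make no claim of practicality. We need slightly more than $k$ moments, so the $(1+\gamma)$-moment regime of [AGNR17] is not settled here for mean independent sources. Finally, when the list contains two-sided directions other than the sources, we do not show how to extract a basis from it efficiently.

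## 2 Preliminaries

Fix $k\ge3$ and $\gamma\in(0,1]$, and let $n\ge2$. Constants $C$ depend only on $k$, and the degree of $\operatorname{poly}(\cdot)$ depends only on $k$ and $\gamma$. Running times of our algorithms count operations on real numbers.

Write $\ell_u(x)=\langle u,x\rangle$, $\partial_u=\langle u,\nabla\rangle$ and $u_I=\prod_{i\in I}u_i$. A variable is *simple* in a monomial if its exponent is exactly one. The coefficient of a monomial $\mu$ in a polynomial $g$ is $g[\mu]$. We use the rotation invariant norm $\|g\|^2=\sum_\alpha\alpha!\,g[x^\alpha]^2$. If $\|u\|=1$ and $\deg g<k$, then $\|\ell_ug\|\le\sqrt k\,\|g\|$.

**Definition 1 (Model).** The vector $S$ is *$r$-wise mean independent* if $\mathbb E(S_i\mid S_j,\,j\in J)=0$ whenever $i\notin J$ and $|J|\le r$. The case $r=1$ is pairwise mean independence. An *$r$-wise model* is $X=AS$ with such an $S$ and invertible $A$, where $\mathbb ES_i^2=1$ and $\mathbb E|S_i|^{k(1+\gamma)}\le M$ for all $i$.

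We always take $r\ge1$, so $\operatorname{Cov}(S)$ is the identity. The *moment polynomial* of $S$ is
$$f(x)=\sum_{j=0}^k\frac{\mathbb E\langle x,S\rangle^j}{j!}=\sum_{|\alpha|\le k}\frac{\mathbb ES^\alpha}{\alpha!}x^\alpha .$$
If $r\ge k-1$, then
$$\text{no monomial of } f \text{ has a simple variable.}\tag{1}$$
This is the only consequence of mean independence that the algorithm uses.

**Definition 2 (Components).** Put $\mathcal D_uf(x)=(\partial_uf)(x-\ell_u(x)u)$. The *defect* of a unit vector $u$ is $d(u)=\|\mathcal D_uf\|$. We call $u$ a *component* if $d(u)=0$, or equivalently if $\ell_u$ divides $\partial_uf$.

Write $x=tu+y$ with $y\perp u$. Then $d(u)$ is the norm of the part of $f$ that has degree one in $t$. It vanishes exactly when $\langle u,S\rangle$ is uncorrelated with every polynomial of degree less than $k$ in the projection of $S$ to $u^\perp$.

The *reverse defect* $d^*(u)$ is the norm of the part of $f$ that has degree one in $y$. It tests mean independence in the other direction. Both defects are seminorms in $f$, bounded by $\|f\|$, and both are $C\|f\|$-Lipschitz in $u$. Under (1), $d(e_i)=d^*(e_i)=0$.

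**Definition 3 (Rigidity).** Let $L_{u,w}f=\ell_u\partial_wf-\ell_w\partial_uf$. The *rigidity* of the model is $\Delta(f)=\min\|L_{u,w}f\|$, taken over orthonormal pairs $u,w$.

The operator $L_{u,w}$ generates the rotations of the plane spanned by $u$ and $w$. A rotation by $\theta$ therefore moves $f$ by at most $|\theta|\,\|L_{u,w}f\|$. If $\Delta(f)=0$, a continuum of mixing matrices fits the moments of order at most $k$.

For $k\ge4$ there is a simple lower bound. Under (1), the cubic and quartic monomials of $L_{e_i,e_j}f$ are different for different pairs $\{i,j\}$. Reading off their coefficients, with $m_{ij}=\mathbb ES_i^2S_j^2$, gives
$$\Delta(f)\ge\frac1C\min_{i\ne j}\Big(|\mathbb ES_i^3|+|\mathbb ES_j^3|+|m_{ii}-3m_{ij}|+|m_{jj}-3m_{ij}|+\max_{l\ne i,j}|m_{il}-m_{jl}|\Big).$$
For independent sources this is the usual condition on skewness and kurtosis.

The next fact motivates the model and is not needed later. The centroid body $\Gamma Z$ of an integrable vector $Z$ is the convex set with support function $x\mapsto\mathbb E|\langle x,Z\rangle|$.

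**Proposition 4.** *Let $S$ be integrable. Then $\mathbb E(S_i\mid S_j,\,j\ne i)=0$ if and only if setting the coordinate of $S_i$ to zero maps $\Gamma(1,S)$ into itself.*

*Proof.* The inclusion says that $\mathbb E|c+\langle x,S\rangle|$, as a function of $x_i$, is always minimized at $0$. Jensen's inequality gives one implication. Conversely, differentiating at $x_i=0$ gives $\mathbb E[S_i\operatorname{sgn}(c+\langle x,S\rangle)]=0$ for all but countably many $c$. So every one-dimensional projection of the signed measure $\mathbb E[S_i;\,(S_j)_{j\ne i}\in\cdot\,]$ vanishes. Its Fourier transform then vanishes too. $\square$

## 3 The algorithm and main results

We use the semidefinite relaxations of [Las01], in the language of [BKS15]. A *pseudo-expectation of degree $2m$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m$ in $u\in\mathbb R^n$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[(\|u\|^2-1)p]=0$$
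whenever the degrees allow.

> **Algorithm 1: Listing the components**
>
> **Require:** Samples of $X$, accuracy $\epsilon$, parameters $m$ and $\eta$.
> **Ensure:** A list of vectors $w\in\mathbb R^n$.
>
> 1. Let $\tilde\Sigma$ be the empirical second moment matrix and $B=\tilde\Sigma^{-1/2}$. Let $\tilde f$ be the empirical moment polynomial of $BX$.
> 2. Draw a $4k\times n$ matrix $G$ with independent standard Gaussian entries.
> 3. For each $c$ in an $\eta/2$-net of the ball of radius $\|G\|$ in $\mathbb R^{4k}$, look for a pseudo-expectation of degree $2m$ with
> $$\tilde{\mathbb E}\|\mathcal D_u\tilde f\|^2\le\eta^2,\qquad\tilde{\mathbb E}\|Gu-c\|^2\le\eta^2.$$
> 4. Whenever one is found with $\tilde{\mathbb E}u\ne0$, let $\tilde u$ be the unit vector along $\tilde{\mathbb E}u$. If $\|\mathcal D_{\tilde u}\tilde f\|\le\epsilon/2$, add $w=B\tilde u$ to the list.

**Theorem 5 (All components).** *Let $X=AS$ be a $(k-1)$-wise model with $\Delta(f)\ge\Delta>0$, and let $\epsilon,\delta\in(0,1)$. For a suitable constant $m$ and a suitable $\eta$, Algorithm 1 has time and sample complexity $\operatorname{poly}(n,M,1/\Delta,1/\epsilon,1/\delta)$. With probability at least $1-\delta$:*

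*(a) for every component $v$, and in particular for every $v=e_i$, the list contains a $w$ with $\|A^Tw-v\|\le\epsilon$;*

*(b) for every $w$ in the list, $A^Tw$ is within $\epsilon$ of a unit vector of defect at most $\epsilon$.*

Here $\|A^Tw-e_i\|$ is the $L^2$ distance between the recovered signal $\langle w,X\rangle$ and $S_i$. The bounds do not depend on $A$. The proof is in Section 4.

A list is unavoidable in this generality. If $S_1,S_2$ are i.i.d. and symmetric, then $(S_1\pm S_2)/\sqrt2$ are also mean independent. When the two defects single out the sources, we recover the whole matrix.

**Theorem 6 (Recovery of the mixing matrix).** *Let $X=AS$ be a $(k-1)$-wise model, $0<\epsilon\le1/(10\sqrt n)$ and $0<\rho\le1$. Suppose that every unit $u$ with $d(u)+d^*(u)\le\rho$ is within $\epsilon$ of some $\pm e_i$. Then, with time and sample complexity $\operatorname{poly}(n,M,1/\rho,1/\epsilon,1/\delta)$ and probability at least $1-\delta$, one can compute $W$ such that $WA$ is within $2\epsilon$ of a signed permutation matrix in every row.*

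*Proof.* Take a plane that attains $\Delta(f)$. Some $e_i$ has a projection of length at least $\sqrt{2/n}$ on it. So a rotation of this plane by at most $\pi$ takes $e_i$ to a vector $u$ with $\|u-e_i\|=2\epsilon$. This $u$ is farther than $\epsilon$ from every $\pm e_j$, and both of its defects are at most $\pi\Delta(f)$. Hence $\Delta(f)\ge\rho/(2\pi)$.

Run Algorithm 1 with accuracy $\epsilon\rho/\operatorname{poly}(n,M)$. Keep those $\tilde u$ whose two defects, computed from $\tilde f$, sum to at most $\rho/2$. The proof of Theorem 5 shows that, up to a common rotation, $\tilde f$ is within this accuracy of $f$ and $\tilde u$ is within it of $A^Tw$. So an approximation of each $e_i$ is kept, and every kept $A^Tw$ is within $2\epsilon$ of some $\pm e_i$.

Choose a maximal subfamily whose pairwise inner products satisfy $|\langle\tilde u,\tilde u'\rangle|<1/2$. It has one member for each $i$, and its vectors $w$ are the rows of $W$. $\square$

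**Corollary 7 (Distinct fourth moments).** *Let $k=4$, and let $X=AS$ be a $3$-wise model with $|\mathbb ES_i^4-\mathbb ES_j^4|\ge g>0$ for $i\ne j$. Then Theorem 6 applies with $1/\rho=\operatorname{poly}(n,M,1/g,1/\epsilon)$.*

*Proof.* By (1), $T(x)=\mathbb E\langle x,S\rangle^4$ is even in each variable. Let $d(u)+d^*(u)\le\rho$, and let $R$ be the reflection in $u^\perp$. Every term of $T(tu+y)$ that is odd in $t$ is linear in $t$ or in $y$. Hence $|T(Rx)-T(x)|\le C\rho$ on the unit sphere.

Parametrize a great circle through $e_i$ and $u$ by the angle $\phi$ from $e_i$, with $u$ at angle $\theta_i$. On this circle $T=a_0+a_2\cos2\phi+a_4\cos4\phi$, and $-R$ acts by $\phi\mapsto2\theta_i-\phi$. Comparing Fourier coefficients bounds both $|a_2\sin2\theta_i|$ and $|a_4\sin4\theta_i|$ by $C\rho$. Therefore
$$|\sin4\theta_i|\,|T(u)-T(e_i)|\le C\rho .$$
The second factor is at least $g/2$ for all $i$ with at most one exception. For these $i$, the number $u_i^2=\cos^2\theta_i$ is within $C\rho/g$ of $\frac12\mathbb Z$. Since $\|u\|=1$, the remaining square is within $Cn\rho/g$ of $\frac12\mathbb Z$.

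For small $\rho$, then, $u$ is within $C\sqrt{n\rho/g}$ of some $\pm e_i$ or some $(\pm e_i\pm e_j)/\sqrt2$. In the second case $Re_i$ is close to $\pm e_j$, which gives $g\le C\rho+\operatorname{poly}(n,M)\sqrt{\rho/g}$. A sufficiently small inverse polynomial $\rho$ excludes this case and makes $C\sqrt{n\rho/g}\le\epsilon$. $\square$

The next theorem shows that the number $k-1$ in Theorem 5 is optimal. It concerns algorithms that read polynomially many bits of each sample.

**Theorem 8 (Hardness).** *Let $k\ge4$ and $1\le r\le k-2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm for $r$-wise models outputs, with probability $2/3$, a list that contains for each $i$ a vector $w$ with $\|A^Tw-e_i\|\le1/n$. This remains true under all of the following promises.*

*(i) $A$ is orthogonal, and the density of $X$ is at most twice the standard Gaussian density.*

*(ii) Let $U$ be orthogonal. Suppose that all moments of $U^TX$ of order at most $k$ that $r$-wise mean independence requires to vanish have absolute value at most $\tau$. Then $U$ is within $\operatorname{poly}(n)\tau$ of $A$, up to the order and signs of its columns. Also, $\Delta(f)\ge1/\operatorname{poly}(n)$.*

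*(iii) If $r=1$, the numbers $\mathbb ES_i^4$ are $1/\operatorname{poly}(n)$ apart.*

## 4 Finding the components, without symmetry

We first describe the argument informally. A component satisfies $\partial_uf=\ell_uQ$ for some polynomial $Q$. In the language of Darboux's theory, $u^\perp$ is an invariant hyperplane of the vector field $\nabla f$, with cofactor $Q$. If $Q$ were known, this equation would be linear in $u$.

By (1), each monomial of $\partial_uf$ has at most one simple variable. Multiplication by $\ell_u$ creates new simple variables, and if $u$ has many nonzero coordinates, the resulting terms cannot all cancel. It follows that $Q$ has no simple variable, and then $Q$ can be read from the coefficients of $f$. By rigidity, the resulting linear equation has at most a line of solutions.

Such dense components do occur. Let $u$ have no zero coordinate, and put $p_j=\sum_iu_i^{2-j}x_i^j$. Then $P=3p_2p_4-2p_3^2$ has no simple variable, and $\partial_uP=6\ell_up_4$. Lemma 13 realizes $P$ by mean independent sources whose first five moments are Gaussian.

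So the components lie in polynomially many unknown subspaces of bounded dimension. A bounded number of random linear measurements determines a point in such a union, as in compressed sensing [BD09], and we can enumerate their values. It remains to show that pseudo-expectations obey the same reasoning.

### 4.1 Formal argument

Assume (1) and $\Delta(f)\ge\Delta>0$. Let $\Lambda=n+\|f\|+1/\Delta+1/\delta$ and $0\le\eta\le1$, and fix a pseudo-expectation of degree $2m$.

Positivity gives the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$. Expanding $\tilde{\mathbb E}\|u\|^{2j}=1$ gives $\tilde{\mathbb E}u^{2\alpha}\le1$. Hence $|\tilde{\mathbb E}u^\alpha|\le1$ for all $|\alpha|\le2m$.

Call a polynomial $p(u)$ *$C$-tame* if its degree is at most $C$ and its coefficients are at most $\Lambda^C$ in absolute value. Call it *$C$-negligible* if, in addition, $\tilde{\mathbb E}p^2\le\Lambda^C\eta^{1/C}$.

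**Lemma 9.** *For every $C$ there is a $C'$ such that the following hold when $m\ge C'$.*

*(a) A sum of at most $\Lambda^C$ products $pq$, each with $p$ $C$-negligible and $q$ $C$-tame, is $C'$-negligible.*

*(b) If $p,q$ are $C$-tame and $p^2q$ is $C$-negligible, then $pq$ is $C'$-negligible.*

*Proof.* Cauchy–Schwarz gives
$$\big(\tilde{\mathbb E}(pq)^2\big)^2\le\tilde{\mathbb E}p^2\cdot\tilde{\mathbb E}p^2q^4,\qquad \big(\tilde{\mathbb E}(pq)^2\big)^2\le\tilde{\mathbb E}(p^2q)^2\cdot\tilde{\mathbb E}q^2 .$$
In each inequality the last factor is at most a fixed power of $\Lambda$. Sums are handled by the triangle inequality for the seminorm $(\tilde{\mathbb E}p^2)^{1/2}$. $\square$

Every chain of applications of Lemma 9 below has length bounded in terms of $k$. So all the constants, and the required degree $m$, depend only on $k$. We suppress them and write $p\approx q$ when $p-q$ is negligible. For vectors, and for polynomials in $x$, this is meant coefficient by coefficient.

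**Lemma 10 (Dense components).** *For each $I\subseteq[n]$ of size $2k$ there is a line $V_I$, depending only on $f$ and $I$, with the following property. Let $\Pi_I$ be the orthogonal projection with kernel $V_I$. If $\mathcal D_uf\approx0$, then $u_I\,\Pi_Iu\approx0$.*

*Proof.* Put
$$Q=\int_0^1(\partial_u^2f)(x-s\ell_u(x)u)\,ds .$$
This polynomial has degree at most $k-2$ in $x$, and its coefficients are tame polynomials in $u$. Identically in $u$ and $x$, we have $\partial_uf-\ell_uQ=\mathcal D_uf$.

Write each monomial as $x_J\nu$, where $J$ indexes its simple variables and $\nu$ is the product of the remaining powers. For $J\ne\emptyset$, comparing coefficients of $x_J\nu$ and using (1) gives
$$\sum_{j\in J}u_jQ[x_{J\setminus j}\,\nu]+\sum_{j:\,x_j\mid\nu}u_jQ[x_J\nu/x_j]\approx\begin{cases}2u_if[x_i^2\nu]&\text{if } J=\{i\},\\0&\text{if }|J|\ge2.\end{cases}\tag{2}$$
Every monomial in the second sum has at least $|J|$ simple variables.

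*Step 1: $u_IQ[\mu]\approx0$ whenever $\mu$ has $t\ge1$ simple variables.* We use downward induction on $t$, the claim being trivial for $t>k-2$. Let $\mu=x_K\nu$ have degree at most $k-2$, with $|K|=t$. Since $|I|=2k$, there is a set $I'\subseteq I$ of $t+1$ indices that do not occur in $\mu$. Let $Z=K\cup I'$. For each $t$-subset $T$ of $Z$, put
$$a_T=u_I\,u_{Z\setminus T}\,Q[x_T\nu].$$

Let $J$ be a $(t+1)$-subset of $Z$, and multiply (2) by $u_Iu_{Z\setminus J}$. The second sum becomes negligible by induction, so $\sum_{T\subset J}a_T\approx0$.

Let $\sigma_i$ be the sum of the $a_T$ with $|T\cap I'|=i$. In particular, $\sigma_{t+1}=0$. Adding the last relation over all $J$ with $|J\cap I'|=i+1$ gives
$$(t+1-i)\sigma_i+(i+1)\sigma_{i+1}\approx0\qquad(0\le i\le t).$$
(This is the counting behind the full rank of inclusion matrices [Got66].) Hence $\sigma_0=u_Iu_{I'}Q[\mu]\approx0$. It follows that $u_I^2Q[\mu]\approx0$, and Lemma 9(b) completes the step.

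*Step 2: the cofactor is determined by $f$.* For each monomial $\nu$ of degree at most $k-2$ with no simple variable, let $i(\nu)$ be the least index in $I$ that does not occur in $\nu$. Define
$$Q_I=\sum_\nu2f[x_{i(\nu)}^2\nu]\,\nu,$$
which does not depend on $u$.

Multiply (2), with $J=\{i(\nu)\}$, by $u_I$. Step 1 removes the second sum, leaving $u_Iu_{i(\nu)}(Q[\nu]-Q_I[\nu])\approx0$. Lemma 9 and Step 1 now give $u_I(Q-Q_I)\approx0$. Therefore the linear map $Fu=\partial_uf-\ell_uQ_I$ satisfies $u_IFu\approx0$.

*Step 3: $F$ has at most one small singular value.* For any orthonormal vectors $v,w$ we have
$$\ell_vFw-\ell_wFv=L_{v,w}f .$$
Apply this to right singular vectors for the two smallest singular values of $F$. It shows that the second smallest is at least $\Delta/(2\sqrt k)$. Let $V_I$ be spanned by the singular vector for the smallest. Then $\Pi_I=F'F$ for a linear map $F'$ of norm at most $2\sqrt k/\Delta$, and so $u_I\Pi_Iu\approx0$. $\square$

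For $|I|<2k$, let $V_I=\operatorname{span}\{e_i:i\in I\}$, and let $\Pi_I$ again be the orthogonal projection with kernel $V_I$.

**Proposition 11 (Structure of the components).** *Every component lies in some $V_I$ with $|I|\le2k$. There are at most $Cn^{2k}$ components.*

*Proof.* For the first claim, apply Lemma 10 to the point mass at the component, with $\eta=0$. Only this claim is needed for the algorithm.

Suppose that there are infinitely many components. They form a real algebraic set, so they contain a semialgebraic arc. The Zariski closure of this arc in complex projective space contains an irreducible curve with Zariski dense real points, along which $\ell_u$ divides $\partial_uf$. Let $V$ be the real span of the curve, so that $\dim V\ge2$.

For generic complex $x$, the points of the curve with $\ell_u(x)=0$ span a hyperplane of the complexification of $V$. This is the general position theorem [ACGH85, Ch. III]. At each such point $\langle u,\nabla f(x)\rangle=0$. So $\nabla f(x)$ and $x$ are proportional as functionals on $V$. Hence $L_{u,w}f=0$ for all $u,w\in V$, contradicting rigidity.

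The components are therefore finite in number. In each $V_I$ they are the zeros of one polynomial of bounded degree in boundedly many variables. So each $V_I$ contains at most $C$ of them [Mil64]. $\square$

**Lemma 12 (Random slices).** *With probability at least $1-\delta/2$, we have $\|G\|\le\Lambda^C$, and the following holds for every component $v$ and every pseudo-expectation of degree $2m$. If $\mathcal D_uf\approx0$ and $G(u-v)\approx0$, then $u\approx v$.*

*Proof.* On a subspace of dimension $q\le4k$, the map $G$ is a $4k\times q$ Gaussian matrix. Its least singular value is at least $q^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is below $\tau$ with probability at most $\tau$.

There are at most $(n+1)^{4k}$ subspaces $V_I+V_J$, each of dimension at most $4k$. So, with the stated probability, $\|G\|\le\Lambda^C$ and $\|Gx\|\ge\Lambda^{-C}\|x\|$ on all of them.

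Let $v$ be a component and $|I|\le2k$. By Proposition 11, $G$ has a left inverse $G_I^+$ on $V_I+\mathbb Rv$ of norm at most $\Lambda^C$. Since $u-v-\Pi_Iu$ lies in that subspace,
$$u-v=G_I^+G(u-v)+(\mathrm{Id}-G_I^+G)\Pi_Iu\approx(\mathrm{Id}-G_I^+G)\Pi_Iu.\tag{3}$$

We prove $u_I(u-v)\approx0$ by downward induction on $|I|$. For $|I|=2k$ it follows from (3) and Lemma 10. This base case is vacuous if $n<2k$.

For $|I|<2k$, equation (3) says that, up to a negligible term, each $u_a-v_a$ is a tame linear combination of the $u_l$ with $l\notin I$. Multiply by $u_I(u_a-v_a)$. Each resulting term contains $u_{I\cup\{l\}}(u_a-v_a)$, which is negligible by induction. Thus $u_I(u_a-v_a)^2\approx0$, and Lemma 9(b) gives $u_I(u_a-v_a)\approx0$.

The case $I=\emptyset$ is the lemma. $\square$

*Proof of Theorem 5.* By Hölder's inequality, each $S^\alpha$ with $|\alpha|\le k$ has $(1+\gamma)$-moment at most $M$. In particular, $\|f\|\le\operatorname{poly}(n,M)$. For i.i.d. centered $Y_j$, the inequality of [vBE65] states that
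$$\mathbb E|Y_1+\dots+Y_N|^{1+\gamma}\le2N\,\mathbb E|Y_1|^{1+\gamma}.$$
So, with probability $1-\delta/2$, polynomially many samples make all empirical moments of $S$ of order at most $k$ accurate to any prescribed inverse polynomial.

Let $\tilde\Sigma_S$ be the empirical second moment matrix of $S$. Then $O=BA\tilde\Sigma_S^{1/2}$ is orthogonal, and $BX=O\tilde\Sigma_S^{-1/2}S$. With $\operatorname{poly}(n,M,1/\eta,1/\delta)$ samples we obtain
$$\|\tilde f\circ O-f\|\le\eta/2,\qquad\|\tilde\Sigma_S^{-1/2}-\mathrm{Id}\|\le\eta.$$
The programs in step 3 are equivariant under orthogonal maps, and $GO$ is Gaussian given the sample. So we may take $O=\mathrm{Id}$. Assume also the event of Lemma 12.

Let $v$ be a component, and take $c$ in the net with $\|Gv-c\|\le\eta/2$. The point mass at $v$ satisfies both inequalities of step 3 with slack. Mixing in a little of the uniform measure on the sphere shows that the feasible set contains a ball of radius $2^{-\operatorname{poly}}$, relative to its linear equations. The feasible set is also bounded. So the ellipsoid method finds a feasible point in polynomial time [GLS88]. We allot that much time to every $c$.

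Every feasible point for this $c$ satisfies $\mathcal D_uf\approx0$ and $G(u-v)\approx0$. By Lemma 12,
$$\|\tilde{\mathbb E}u-v\|^2\le\tilde{\mathbb E}\|u-v\|^2\le\Lambda^C\eta^{1/C}.$$
Take $\eta\le(\epsilon/\Lambda)^{C'}$, inverse polynomial in the given parameters, with $C'$ large. Then $\tilde u$ passes the test in step 4, and $A^Tw=\tilde\Sigma_S^{-1/2}\tilde u$ is within $\epsilon$ of $v$. This proves (a).

Part (b) follows from the test in step 4 and the two sampling estimates. Finally, the net has $O((1+\|G\|/\eta)^{4k})$ points, so the running time is polynomial. We stop if $\|G\|$ exceeds the bound of Lemma 12. $\square$

## 5 Hardness below the threshold

With only $r$-wise mean independence, a monomial of degree $r+2$ may appear if all its variables are distinct. Consider a term $z_1\cdots z_r\,q(y)$, with $q$ quadratic. It requires only that $q$ vanish at each vector of the hidden basis of the $y$-space. In this way we can impose arbitrary quadratic equations on the basis vectors.

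Quadratic equations are also the route to hardness of tensor eigenvalue problems in [HL13]. Here we additionally need their solutions to form an orthonormal basis, and we need a distribution that can be sampled without knowing that basis.

### 5.1 Formal argument

Call a monomial *forb[error: the model's reply was cut off at its max_tokens limit]
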